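# Total Positivity and the Minimax Rate for Learning a Sparse Reaction Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse coefficient $c$ in $-\Delta h+ch=0$ from $n$ noisy samples, at random points, of the solutions generated by finitely many boundary data. The known optimal rates require a positive solution. We allow arbitrary continuous boundary data. On balls of the approximation space $k_t$, outside a discrete set of radii, the interior $L^2$ minimax rate is $n^{-(1-t)/(2-t+\nu t/2)}$ up to a logarithmic factor. Here $\nu$ is the highest order of a common zero that a coefficient in the ball can create.

Our main theorem determines $\nu$ for large balls from the boundary data alone. For nonnegative coefficients in a simply connected planar domain, it is the largest integer such that the data are orthogonal to a Chebyshev system of size $2\nu-1$. For a single experiment, $2\nu$ is the number of sign changes of the datum. In dimension three and higher there is a dichotomy: either a nontrivial combination of the data is nonnegative and $\nu=0$, or the minimax exponent tends to zero as the ball grows. For coefficients of indefinite sign, the exponent tends to zero for every finite family of data. The best exponent of Hölder stability obeys the same classification.

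## 1 Introduction

Statistical inverse learning asks how accurately an unknown parameter can be recovered from finitely many noisy evaluations of its image under a forward operator. Abhishake, Bubba, Helin and Ratti [1] study this question for sparse parameters and nonlinear operators. Their nonlinear example is the identification of a reaction coefficient. With $M$ boundary experiments and no interior source, the model is

$$-\Delta h_c+c\,h_c=0\ \text{ in }\mathcal X,\qquad h_c=g=(g_1,\dots,g_M)^T\ \text{ on }\partial\mathcal X,\tag{1}$$

and the observations are

$$y_i=h_c(x_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2}$$

The example enters the theory of [1] through a finite smoothing property taken from [17],

$$\|h_c-h_{c'}\|_{L^2}\asymp\|c-c'\|_{H^{-2}}.\tag{3}$$

This property depends on the state staying away from zero. The equation sees $c$ only through the product $ch_c$, and a zero of order $\nu$ adds $\nu$ degrees of ill-posedness. Sparse coefficients are particularly exposed, because they can concentrate at the worst point. The zeros, however, depend on the unknown coefficient. We therefore ask: *which rate do the boundary data guarantee?*

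We answer this for every finite family of data. Our contributions are as follows.

1. We define an index $\operatorname{ind}(g)\in\{0,1,\dots,\infty\}$ without reference to the equation. We prove that it is the supremum of the vanishing orders of $h_c$ over all $c\ge0$ (Theorem 3.1).
2. In the plane, the index is governed by total positivity. The main step shows that concentric absorbing layers can simulate any totally positive matrix.
3. For $d\ge3$, the index is $0$ or $\infty$. If $c$ may change sign, then in every dimension $d\geq 2$ any finite family of solutions can be given a common zero of arbitrarily high order.
4. We deduce the minimax exponent and the best Hölder exponent on sparsity classes from [1] (Corollary 5.2). A closed-form group $\ell^1$ estimator attains the rate up to a logarithm.

### 1.1 Comparison with Existing Results

**Optimal Rates with a Positive State.** For positive boundary data, minimax rates for (1) appear in Nickl [19] and Nickl, van de Geer and Wang [20]. Wang [22] obtains optimal rates for this model in polynomial time. The spaces $k_t$ and their role in $\ell^1$ regularization are due to Miller and Hohage [17]. We show that positivity of some combination of the data is also necessary for the nondegenerate rate, and we find the rate when it fails.

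**Stability with a Sign-Changing State.** Alessandrini [4] and Choulli and Triki [8] prove Hölder stability for related internal data without positivity. Alessandrini [4, Remark 1.2] suggests that the exponent may deteriorate with the a priori bounds. For the model (1), we determine exactly when it deteriorates to zero.

**Degeneracy under Prescribed Boundary Values.** Bounding planar degeneracies by counting boundary oscillations is classical; see [3]. The closest work to our higher-dimensional result is that of Alberti, Bal and Di Cristo [2]. They use highly conducting tubes to give each of finitely many solutions of a conductivity equation a critical point of its own. We borrow their idea of tubes that avoid each other when $d\ge3$. Our conclusion concerns one common zero of arbitrary order.

**Total Positivity.** Sign conditions on minors of planar response and hitting matrices are known from Curtis, Ingerman and Morrow [9] and Fomin [11]. The necessity half of our planar theorem is in this tradition. To our knowledge the converse, that a Chebyshev condition is the only obstruction for smooth positive coefficients, is new. Its algebraic input is the Loewner–Whitney factorization [12, 16, 23].

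**Summary Comparison.**

| Reference | Hypothesis on the state or data | Conclusion |
|---|---|---|
| [19, 20] | Positive data | Minimax rates for smooth coefficients |
| [1, 17] | Property (3) | Rates for sparse coefficients |
| [4, 8] | Zeros allowed | Hölder stability with some exponent |
| [2] | Prescribed data, conductivity equation, $d\ge3$ | Critical points can occur |
| This work | Any finite family of continuous data | Exact vanishing order, minimax exponent and Hölder exponent |

**Organization.** Section 2 fixes the setting, and Section 3 proves the main theorem. Sections 4 and 5 give upper and lower rates. Section 6 contains examples and Section 7 discusses the scope of the results. Two auxiliary lemmas are proved in the appendices.

**Notations.** We write $|\cdot|$ for Euclidean norms of vectors and matrices. Constants in $\lesssim$ may depend on the domain, the data and the class, but not on $n$, the dyadic cube or the member of the class. Vectors *positively span* a space if their nonnegative combinations fill it. For a finite family this property survives small perturbations.

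## 2 Problem Setting and Main Assumptions

### 2.1 General Framework

The following assumptions hold throughout.

**Assumption 1 (Domain and data).** The set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is a bounded smooth domain, simply connected if $d=2$. The functions $g_1,\dots,g_M\in C(\partial\mathcal X)$ are real and linearly independent. Their span is denoted by $V$.

**Assumption 2 (Sampling).** The $x_i$ are uniform on $\mathcal X$, the $\varepsilon_i$ are standard Gaussian in $\mathbb R^M$, and all are independent.

A bounded real $c$ is *admissible* if $0$ is not a Dirichlet eigenvalue of $-\Delta+c$. Write $G_c$ for the Dirichlet inverse. Then $h_c=h_0-G_c(ch_0)$, where $h_0$ is the harmonic extension of $g$.

Errors are measured on a fixed nonempty finite union $U\subset\mathcal X$ of closed dyadic cubes. Every compact subset of $\mathcal X$ lies in such a set. Let $\mathcal D_j$ be the family of dyadic cubes of side $2^{-j}$ contained in $U$. For a function $u$ on a cube $Q$, let $u^Q$ be its pullback to $[0,1]^d$.

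### 2.2 Classes of Coefficients

Fix $0<t<8/(8+d)$ and put $s=4(1-t)/t$, so that $s>d/2$. Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$, of class $C^{m_0}$ and with $m_0>s+d/t$ vanishing moments. Let $(\phi_\lambda)$ be its elements whose supports meet $\mathcal X$, with levels $|\lambda|\ge0$. As in [1, 17], set

$$w_\lambda=2^{-2|\lambda|},\qquad \|f\|_{k_t}=\sup_{\alpha>0}\alpha\Big(\sum_\lambda w_\lambda^{-2}\mathbf 1_{\{w_\lambda^2|f_\lambda|>\alpha\}}\Big)^{1/t}.$$

**Definition 2.1.** Consider the functions $c=\sum f_\lambda\phi_\lambda$ on $\overline{\mathcal X}$ with $\|f\|_{k_t}\le R$. The *absorbing class* $\mathcal C_R^+$ consists of those with $c\ge1/R$. The *indefinite class* $\mathcal C_R^\pm$ consists of the admissible ones with $\|G_c\|_{L^2\to L^2}\le R$. We write $\mathcal C_R$ for either class and assume it is nonempty.

Let $\Pi$ be the space of polynomials of degree less than $m_0$, and put $e_Q(c)=\inf_{P\in\Pi}\|c-P\|_{L^\infty(Q)}$.

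**Lemma 2.2.**

(i) The class $\mathcal C_R$ is compact in $C(\overline{\mathcal X})$. A function in $C^\infty(\overline{\mathcal X})$ lies in some $\mathcal C_R^+$ if it is strictly positive, and in some $\mathcal C_R^\pm$ if it is admissible.

(ii) For $t<p\le1$ and $c\in\mathcal C_R$, we have $\sum_{Q\in\mathcal D_j}\big(2^{-jd/2}e_Q(c)\big)^p\lesssim2^{-jsp}$.

(iii) Let $\psi$ be supported in $Q\in\mathcal D_j$, with $\|\psi\|_{L^2}=1$ and $\psi^Q$ in a fixed finite-dimensional subspace of $C_c^\infty((0,1)^d)$. Then its coefficient sequence has $k_t$ quasi-norm $\lesssim2^{js}$.

The proof is in Appendix B. By elliptic regularity, $c\mapsto h_c$ is continuous from $\mathcal C_R$ to $C(\overline{\mathcal X};\mathbb R^M)$, and the operators $G_c:L^2\to H^2$ are uniformly bounded on $\mathcal C_R$.

### 2.3 Vanishing Order

We use the following form of unique continuation [7, 14, 15].

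**(UC)** If $u\not\equiv0$ solves $\Delta u=cu$ in a domain, with $c$ bounded, then at every point $x$ there is a nonzero homogeneous harmonic polynomial $H$, of some degree $\nu\geq 0$, such that $u(x+y)=H(y)+o(|y|^\nu)$.

We write $\nu=\operatorname{ord}_xu$. The order of a vector is the least order of its components, and the zero function has infinite order. Define

$$\nu_R=\sup\{\operatorname{ord}_xh_c:\ c\in\mathcal C_R,\ x\in U\},\qquad \gamma(\nu)=\frac{s}{2s+4+2\nu}=\frac{1-t}{2-t+\nu t/2}.$$

**Lemma 2.3.**

(i) For fixed bounded $c$ and fixed $x,\nu$, the solutions with $\operatorname{ord}_xu\ge\nu$ form a subspace that is closed under locally uniform convergence.

(ii) The number $\nu_R$ is finite. There is $j_0$ such that for $c\in\mathcal C_R$, $j\ge j_0$ and $Q\in\mathcal D_j$, the amplitude $H_Q=\sup_Q|h_c|$ satisfies
$$H_Q\gtrsim2^{-j\nu_R},\qquad\|h_c^Q\|_{C^1}\lesssim H_Q.$$

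The proof is in Appendix A. We take $j_0$ so large that $\mathcal D_{j_0}$ tiles $U$.

### 2.4 The Index of the Boundary Data

For $d=2$, a *Chebyshev system of size $m$* is a continuous map $W:\partial\mathcal X\to\mathbb R^m$ whose values at any $m$ distinct points are linearly independent. It *annihilates* $g$ if $\int_{\partial\mathcal X}Wg^T\,dS=0$. On the circle, the trigonometric monomials of degree less than $\nu$ form a Chebyshev system of size $2\nu-1$.

**Definition 2.4.** If $d=2$, $\operatorname{ind}(g)$ is the supremum of the integers $\nu\ge1$ such that a Chebyshev system of size $2\nu-1$ annihilates $g$, and is $0$ if there is none. If $d\ge3$, $\operatorname{ind}(g)=0$ when $V$ contains a nonzero nonnegative function, and $\operatorname{ind}(g)=\infty$ otherwise.

## 3 The Largest Vanishing Order

**Theorem 3.1.** Let $x_0\in\mathcal X$.

(i) Every bounded $c\ge0$ satisfies $\operatorname{ord}_{x_0}h_c\le\operatorname{ind}(g)$.

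(ii) For every integer $\nu\le\operatorname{ind}(g)$, some strictly positive $c\in C^\infty(\overline{\mathcal X})$ satisfies $\operatorname{ord}_{x_0}h_c\ge\nu$.

(iii) For every integer $\nu$, some admissible $c\in C^\infty(\overline{\mathcal X})$ satisfies $\operatorname{ord}_{x_0}h_c\ge\nu$.

All the constructions use nearly opaque screens. Such a screen turns the incoming flux into Dirichlet data for the region behind it, after multiplication by a positive function of our choice. Fix $\nu\ge1$ for the rest of the section.

### 3.1 Absorbing Screens

Let $\Sigma_1,\dots,\Sigma_L$ be spheres about $x_0$, with radii $\operatorname{dist}(x_0,\partial\mathcal X)>r_1>\dots>r_L$. Let $D$ be the part of $\mathcal X$ outside $\Sigma_1$. Take $c_*\in L^\infty(D)$ that is admissible on $D$, and extend it by zero. Let $h_*$ solve

$$-\Delta h_*+c_*h_*=0\text{ in }D,\qquad h_*=g\text{ on }\partial\mathcal X,\qquad h_*=0\text{ on }\Sigma_1.$$

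Its flux $F=\partial_rh_*|_{\Sigma_1}$ is continuous.

For $i\ge2$, let $K_iu$ be the radial derivative on $\Sigma_i$ of the harmonic function that equals $u$ on $\Sigma_{i-1}$ and $0$ on $\Sigma_i$. This operator has a smooth kernel. Let $Y$ be a column vector listing a basis of the spherical harmonics of degrees $0,\dots,\nu-1$, and let $m$ be its length. For strictly positive $a_i\in C(\Sigma_i)$, put

$$\Theta(a)=\int_{\Sigma_L}Y\,\big(a_LK_L\cdots a_2K_2\,a_1F\big)^T\,dS\in\mathbb R^{m\times M}.$$

**Lemma 3.2.** Suppose that an invertible $m\times m$ matrix $\mathcal L$ and a continuous family $X\mapsto a^X$ satisfy

$$|\mathcal L\,\Theta(a^X)-X|<1\qquad\text{for all }X\in\mathbb R^{m\times M}\text{ with }|X|\le1.\tag{4}$$

Then some admissible $c\in C^\infty(\overline{\mathcal X})$ has $\operatorname{ord}_{x_0}h_c\ge\nu$. If $c_*\ge0$, it can be chosen strictly positive.

*Proof.* **The opaque limit.** Consider (1), in weak form, with the measure

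$$\mu=c_*\,dx+\sum_{i=1}^L\frac{dS|_{\Sigma_i}}{\epsilon\,a_i^X}$$

in place of $c$. We look for $h_\mu\in h_0+H_0^1$. Let $u_i$ be its trace on $\Sigma_i$. The jump of $\partial_rh_\mu$ across $\Sigma_i$ equals $u_i/(\epsilon a_i)$, which reads

$$\Big(\frac1{\epsilon a_i}+\Lambda_i\Big)u_i=K_iu_{i-1}+K_{i+1}^*u_{i+1}.\tag{5}$$

Here $K_1u_0$ means $F$, and the last term is absent for $i=L$. The operator $\Lambda_i$ is the sum of the Dirichlet-to-Neumann maps of the two regions adjacent to $\Sigma_i$, with zero values on their other boundaries. It is self-adjoint and bounded below on $L^2(\Sigma_i)$.

For small $\epsilon$, the operator $\mathcal R_i=(a_i^{-1}+\epsilon\Lambda_i)^{-1}$ has norm at most $2\max a_i$. For $v$ in the domain of $\Lambda_i$,

$$\mathcal R_i(v/a_i)-v=-\epsilon\mathcal R_i\Lambda_iv\to0.$$

Hence $\mathcal R_i$ converges strongly to multiplication by $a_i$. By the resolvent identity, the convergence is uniform over compact sets of vectors and over $X$.

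Equation (5) gives $\|u_i\|\le C\epsilon(\|u_{i-1}\|+\|u_{i+1}\|)$, where $\|u_0\|=\|F\|$ and $u_{L+1}=0$. Downward induction yields $\|u_i\|\le2C\epsilon\|u_{i-1}\|$ for small $\epsilon$. Applied with $g=0$, this proves uniqueness. Thus $-\Delta+\mu:H^1_0\to H^{-1}$, a compact perturbation of $-\Delta$, is invertible. Upward induction in (5) now gives

$$\epsilon^{-L}u_L\longrightarrow a_LK_L\cdots a_2K_2\,a_1F\quad\text{in }L^2(\Sigma_L),$$

uniformly in $X$. Fix $\epsilon$ so small that (4) holds with $\epsilon^{-L}\int_{\Sigma_L}Yh_\mu^T$ in place of $\Theta(a^X)$.

**Smoothing.** Let $c^X=\mu*\rho_\eta+\eta$, where $\rho_\eta\ge0$ is a mollifier of width $\eta$. This function is smooth, and strictly positive if $c_*\ge0$.

A product of two $H^1$ functions lies in $W^{1,q}$ for some $q>1$. By the trace theorem, the surface part of $\mu$ lies in $W^{-1,q'}(\mathbb R^d)$ and depends continuously on $X$. Its mollifications therefore converge in that space, uniformly in $X$. Also $c_**\rho_\eta+\eta\to c_*$ in $L^{q'}(\mathcal X)$. Consequently $-\Delta+c^X\to-\Delta+\mu$ in operator norm from $H_0^1$ to $H^{-1}$. Since $h_0$ is bounded and is smooth near the spheres, we also have $c^Xh_0\to\mu h_0$ in $H^{-1}$.

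It follows that $c^X$ is admissible for small $\eta$, and $h_{c^X}-h_\mu\to0$ in $H_0^1$, uniformly in $X$.

**Exact vanishing.** Let $\Sigma'$ be the sphere of radius $r_L/2$. As $h_\mu$ is harmonic inside $\Sigma_L$, there is a fixed invertible diagonal matrix $\mathcal L'$ with $\int_{\Sigma_L}Yh_\mu^T=\mathcal L'\int_{\Sigma'}Yh_\mu^T$. For small $\eta$, the continuous map

$$\Psi(X)=\epsilon^{-L}\mathcal L\mathcal L'\int_{\Sigma'}Y\,h_{c^X}^T\,dS$$

satisfies $|X-\Psi(X)|\le1$ on the unit ball. Brouwer's theorem, applied to $X\mapsto X-\Psi(X)$, gives $X$ with $\Psi(X)=0$.

Inside $\Sigma'$ we have $c^X\equiv\eta$. The projection of $h_{c^X}$ onto spherical harmonics of degree less than $\nu$ therefore solves the same equation there. It vanishes on $\Sigma'$, and so vanishes inside. By (UC), the order at $x_0$ is at least $\nu$. ∎

### 3.2 The Plane

A square matrix is *totally positive* if all its minors are positive. Let $E_{e,e'}$ denote the matrix units. We need two published facts.

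**(TP1)** If an $m\times N$ matrix, $m\le N$, has all its maximal minors positive, then its row space is spanned by the first $m$ rows of a totally positive $N\times N$ matrix. This is the agreement of Plücker positivity and Lusztig positivity for Grassmannians, first proved by Rietsch; see [5].

**(TP2)** There is a fixed sequence of $N^2$ one-parameter factors such that multiplying them gives a bijection from $(0,\infty)^{N^2}$ onto the totally positive $N\times N$ matrices. Each factor is $I+\alpha E_{e,e\pm1}$ or $I+(\alpha-1)E_{e,e}$, where $\alpha$ is its parameter [12]. By invariance of domain, this bijection is a homeomorphism.

**Proposition 3.3.** Let $d=2$ and $m=2\nu-1$. The following are equivalent.

(a) Some bounded $c\ge0$ has $\operatorname{ord}_{x_0}h_c\ge\nu$.

(b) A Chebyshev system of size $m$ annihilates $g$.

(c) There are $N\ge m$ boundary points $\zeta_1,\dots,\zeta_N$ in counterclockwise order, and an $m\times N$ matrix $\mathbf W$ with positive maximal minors, such that the matrix $\mathbf G$ with rows $g(\zeta_e)^T$ has rank $M$ and $\mathbf W\mathbf G=0$.

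(d) Some strictly positive $c\in C^\infty(\overline{\mathcal X})$ has $\operatorname{ord}_{x_0}h_c\ge\nu$.

*Proof.* A Riemann map $\chi$ from the unit disc to $\mathcal X$ extends to a diffeomorphism of the closures. It replaces $c$ by $|\chi'|^2c\circ\chi$ and $W$ by $|\chi'|\,W\circ\chi$. We may thus assume that $\mathcal X$ is the unit disc and $x_0=0$. Clearly (d) implies (a).

**(a) implies (b).** Let $P_0$ be the Poisson kernel of the disc, and put

$$P_c(\cdot,\zeta)=P_0(\cdot,\zeta)-G_c\big(cP_0(\cdot,\zeta)\big).$$

This is a solution of the equation. It depends continuously on $\zeta$ in $L^{3/2}$, hence locally uniformly, and $h_c=\int P_c(\cdot,\zeta)g(\zeta)\,dS$.

For harmonic $u$, expansion in homogeneous polynomials gives $G_0u(x)=\frac{1-|x|^2}4\int_0^1u(\alpha x)\,d\alpha$. Moreover, $P_0(y,\zeta)\le|y-\zeta|^{-1}$ and $|\alpha x-\zeta|\ge|x-\zeta|/2$. Since $0\le G_c\le G_0$ as kernels, we obtain

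$$0\le P_0(x,\zeta)-P_c(x,\zeta)\le C|x-\zeta|\,P_0(x,\zeta).\tag{6}$$

Let $u=\sum_{e=1}^{m'}\alpha_eP_c(\cdot,\zeta_e)$, with distinct $\zeta_e$, nonzero $\alpha_e$ and $1\le m'\le m$. We claim that $\operatorname{ord}_0u<\nu$.

By (6), $u$ has the strict sign of $\alpha_e$ on a small lens $\mathcal X\cap B(\zeta_e,r)$, and tends to zero at the other boundary points. By the maximum principle, every component of $\{u\ne0\}$ contains one of these lenses. So there are at most $m$ components.

Suppose that $\operatorname{ord}_0u=l\ge1$. By (UC), $u$ has alternating strict signs on $2l$ short rays from $0$. If two positive rays lay in one component, they could be completed to a Jordan curve through $0$ on which $u\ge0$. Its interior would contain the start of a negative ray, contrary to the maximum principle. The same holds with the signs reversed. Hence $2l\le m=2\nu-1$, which proves the claim.

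Let $\pi$ be the quotient map from the space of scalar solutions by the subspace of order at least $\nu$ at $0$. By (UC), the quotient has dimension at most $1+2(\nu-1)=m$. By Lemma 2.3(i), $\pi$ is a continuous map to a finite-dimensional Hausdorff space. The claim shows that $W(\zeta)=\pi P_c(\cdot,\zeta)$ is a Chebyshev system of size $m$. Finally, $\int Wg_i=\pi (h_c)_i=0$ for each $i$.

**(b) implies (c).** By Carathéodory's theorem, the mean of the continuous map $(Wg^T,WW^T,gg^T)$ is a finite convex combination of its values. Denote the points by $\zeta_e$ and the weights by $\beta_e>0$. The means of $WW^T$ and $gg^T$ are nonsingular, so $N\ge m$ and $\mathbf G$ has rank $M$.

Let $\mathbf W$ have columns $\beta_eW(\zeta_e)$. Then $\mathbf W\mathbf G=0$. Its maximal minors are nonzero, and they share one sign because the increasing $m$-tuples of angles in an interval of length $2\pi$ form a connected set. Change the sign of one row if necessary.

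**(c) implies (d): factorization.** By (TP1), there is a totally positive $\mathbf A$ such that the first $m$ rows of $\mathbf A\mathbf G$ vanish. Let $\mathbf G^+$ be a left inverse of $\mathbf G$. For small $\beta>0$ and all $|X|\le1$, the matrix

$$\mathbf A^X=\mathbf A+\beta\begin{pmatrix}X\mathbf G^+\\0\end{pmatrix}$$

is totally positive. The first $m$ rows of $\mathbf A^X\mathbf G$ equal $\beta X$.

A positive diagonal matrix conjugates $I+\alpha E_{e,e\pm1}$ to $I+E_{e,e\pm1}$. So (TP2) gives

$$\mathbf A^X=\mathbf D_L^X\mathbf J_L\cdots\mathbf D_2^X\mathbf J_2\mathbf D_1^X.\tag{7}$$

The $\mathbf D_i^X$ are positive diagonal matrices, continuous in $X$. The matrices $\mathbf J_i=I+E_{e_i,e_i'}$, with $|e_i-e_i'|=1$, do not depend on $X$.

**(c) implies (d): simulation by screens.** Take $c_*=0$ and $r_i=\exp(-i\tau)$, with $0<\tau\le1$. By separation of variables, each $K_i$, and also the map $g\mapsto F$, is a positive constant times the Fourier multiplier $l\mapsto\tau l/\sinh(\tau l)$. This multiplier is convolution with

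$$q_\tau(\theta)=\frac\pi{4\tau}\sum_{k\in\mathbb Z}\operatorname{sech}^2\Big(\frac{\pi(\theta+2\pi k)}{2\tau}\Big).$$

The kernel is even and has integral one. Uniformly in $\tau$,

$$q_\tau(\theta)\asymp\tau^{-1}\exp(-\pi|\theta|/\tau)\qquad(|\theta|\le\pi).\tag{8}$$

Up to a positive constant, which we absorb into $\mathcal L$,

$$\Theta(a)=\int Y(\theta_L)\,(q_\tau*g)(\theta_1)^T\prod_{i=2}^Lq_\tau(\theta_i-\theta_{i-1})\prod_{i=1}^La_i(d\theta_i).\tag{9}$$

This expression also makes sense when the $a_i$ are measures. We first use point masses, that is, screens with pinholes.

Let $\theta^1_1<\dots<\theta^1_N<\theta^1_1+2\pi$ be the angles of the $\zeta_e$. Obtain $\theta^i$ from $\theta^{i-1}$ by moving entry $e_i$ to the midpoint of entries $e_i$ and $e_i'$. This preserves the order. Define

$$a_1^X=\sum_e(\mathbf D_1^X)_{ee}\,\delta_{\theta^1_e},\qquad a_i^X=\sum_e\frac{(\mathbf D_i^X)_{ee}}{q_\tau(\theta^i_e-\theta^{i-1}_e)}\,\delta_{\theta^i_e}\quad(i\ge2).$$

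In the last screen, keep only the terms with $e\le m$.

The passage from screen $i-1$ to screen $i$ multiplies the vector of masses by $\mathbf D_i^X\mathbf J_i^\tau$, where

$$(\mathbf J_i^\tau)_{ee'}=\frac{q_\tau(\theta^i_e-\theta^{i-1}_{e'})}{q_\tau(\theta^i_e-\theta^{i-1}_e)}.$$

A pinhole that did not move has a unique nearest pinhole in the preceding screen, namely its own predecessor. The one that moved has exactly two, with indices $e_i$ and $e_i'$. By (8) and evenness, $\mathbf J_i^\tau\to\mathbf J_i$ as $\tau\to0$. Also $q_\tau*g\to g$ uniformly.

By (7), the expression (9) therefore converges to $\beta\mathbf YX$, uniformly in $X$, where $\mathbf Y$ has columns $Y(\theta^L_1),\dots,Y(\theta^L_m)$. The matrix $\mathbf Y$ is invertible because $Y$ is a Chebyshev system. Fix $\tau$ so small that (4) holds with $\mathcal L=(\beta\mathbf Y)^{-1}$.

Finally, replace each point mass by a narrow, strictly positive Poisson kernel. The integrand in (9) is continuous and the finitely many weights are bounded in $X$, so (4) persists. Lemma 3.2 gives (d). ∎

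This proves Theorem 3.1(i) and (ii) for $d=2$.

### 3.3 Higher Dimensions

*Proof of Theorem 3.1(i) and (ii) for $d\ge3$.* If $V$ contains a nonzero nonnegative function, the corresponding solution is positive in $\mathcal X$ by the strong maximum principle, so $h_c$ has no zero.

Assume that $V$ contains no such function. Then the values of $g$ lie in no closed half-space through the origin, and so they positively span $\mathbb R^M$. We use one screen.

**Choice of tubes.** The values of $Y$ span $\mathbb R^m$. Hence there are finitely many $z_e\in\Sigma_1$ and $\zeta_e\in\partial\mathcal X$ such that the matrices $Y(z_e)g(\zeta_e)^T$ positively span $\mathbb R^{m\times M}$. After a perturbation, all these points are distinct. Choose $\delta>0$ so that positive spanning survives when each $g(\zeta_e)$ moves by at most $2\delta$.

Since $d\ge3$, we can join $z_e$ to $\zeta_e$ through $D$ by pairwise disjoint smooth arcs $\Gamma_e$ that meet the boundary normally. Let $T_e(r)$ be the open $r$-neighbourhood of $\Gamma_e$ in $\mathbb R^d$. Fix $r$ so small that

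- the sets $T_e(4r)$ are disjoint,
- each tube $O_e=T_e(r)\cap D$ is connected, and
- $|g-g(\zeta_e)|\le\delta$ on $T_e(4r)\cap\partial\mathcal X$.

Put $O=\bigcup O_e$ and $c_*=\kappa\mathbf 1_{D\setminus O}$, with $\kappa$ large.

**Each tube transmits one boundary value.** Let $v$ and $v_e$ solve the same problem as $h_*$, with outer data $1$ and $(|g-g(\zeta_e)|-\delta)_+$. The maximum principle gives

$$|h_*-g(\zeta_e)v|\le\delta v+v_e.\tag{10}$$

All three functions vanish on $\Sigma_1$, so their radial derivatives at $z_e$ satisfy the same inequality.

In $O_e$, the function $v$ is harmonic and takes values in $[0,1]$, and it equals $1$ on the boundary near $\zeta_e$. Boundary regularity, Harnack's inequality along $\Gamma_e$ and Hopf's lemma bound $\partial_rv(z_e)$ below by a positive constant independent of $\kappa$.

We claim that $v_e\to0$ uniformly on $O_e$ as $\kappa\to\infty$. The functions $v_e$ are nonnegative and uniformly bounded, and $\int c_*v_e\psi=\int v_e\Delta\psi=O(1)$ for each $\psi\in C_c^\infty(D)$. Hence $v_e\to0$ in $L^1(D\setminus O)$. Extended by zero outside $D$, the function $v_e$ is subharmonic in $T_e(4r)$. Balls of radius $r$ centred on $\partial T_e(2r)$ avoid $O$. The mean value inequality gives uniform convergence on $\partial T_e(2r)$, and the maximum principle proves the claim.

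By the boundary gradient estimate, $\partial_rv_e(z_e)\to0$. Thus $F(z_e)/\partial_rv(z_e)$ is within $2\delta$ of $g(\zeta_e)$ for large $\kappa$. The matrices $Y(z_e)F(z_e)^T$ therefore positively span $\mathbb R^{m\times M}$.

**Choice of the screen.** The set $\{\int_{\Sigma_1}aYF^T:\ a>0\text{ continuous}\}$ is a convex cone whose closure contains these matrices. Being convex and dense, it is the whole space. Choose a function $a$ for each vertex of a simplex containing the unit ball, and interpolate affinely. This gives $\Theta(a^X)=X$, and Lemma 3.2 applies. ∎

### 3.4 Coefficients of Indefinite Sign

A negative coefficient can reverse the sign transmitted by a tube. The tubes then need not cross, and no condition on $g$ remains.

*Proof of Theorem 3.1(iii).* Choose $M$ boundary points where the values of $g$ form a basis, and $M$ disjoint caps on $\Sigma_1$. By analyticity, each cap contains $m$ points where the values of $Y$ form a basis. Pair each of these with the corresponding boundary point twice, once with each sign.

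After a perturbation, we obtain distinct points $z_e,\zeta_e$ and signs $\omega_e$ such that the matrices $\omega_eY(z_e)g(\zeta_e)^T$ positively span. For $d=2$ we make all choices in matching cyclic order, so disjoint arcs exist in every dimension. Choose a tolerance $\delta<\min_e|g(\zeta_e)|$ for this family, and construct $O_e$, $c_*$, $h_*$ and $v$ as in Section 3.3.

Let $\mathcal G_\kappa$ be the Dirichlet inverse of $-\Delta+c_*$ on $D$, compressed to $L^2(O)$. These nonnegative compact operators decrease with $\kappa$, so they converge in norm.

The argument used for $v_e$ also applies to a solution with a bounded nonnegative source in the other tubes. The limit is therefore a direct sum of operators $\mathcal G^e$ on $L^2(O_e)$. On nonnegative functions, $\mathcal G^e$ dominates the Dirichlet Green operator of $O_e$, so it is positivity improving. Its largest eigenvalue $1/\lambda_e$ is thus simple, with a positive normalized eigenfunction $\varphi_e$.

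Solutions with nonnegative boundary data decrease with $\kappa$. Hence $h_*$ and $v$ have limits $h_\infty$ and $v_\infty>0$ in $L^2(O)$. By (10), the vector $\langle h_\infty,\varphi_e\rangle/\langle v_\infty,\varphi_e\rangle$ is within $\delta$ of $g(\zeta_e)$.

For small $\vartheta>0$, let $b=\sum_e(1-\omega_e\vartheta)\lambda_e\mathbf 1_{O_e}$. The exterior problem with coefficient $c_*-b$ is equivalent to

$$(I-\mathcal G_\kappa b)\,\tilde h=h_*\quad\text{on }O.$$

The limiting operator is invertible, so $c_*-b$ is admissible on $D$ for large $\kappa$. The spectral theorem gives

$$\lim_{\vartheta\to0}\lim_{\kappa\to\infty}\vartheta\,\tilde h=\omega_e\langle h_\infty,\varphi_e\rangle\,\varphi_e\quad\text{in }L^2(O_e).$$

Near $z_e$, these functions solve Helmholtz equations with bounded constant coefficients and vanish on $\Sigma_1$. Their radial derivatives at $z_e$ therefore converge too, and $\partial_r\varphi_e(z_e)>0$ by Hopf's lemma.

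For suitable $\vartheta$ and $\kappa$, the flux at $z_e$ is thus a positive multiple of a vector within $2\delta$ of $\omega_eg(\zeta_e)$. Choose the screen as in Section 3.3 and apply Lemma 3.2 with exterior coefficient $c_*-b$. ∎

## 4 Upper Convergence Rates

In this section $\nu=\nu_R$. We solve the weak form of (1) for $c$ on each dyadic cube and then threshold the differences between consecutive scales. The thresholding analysis follows the standard pattern of [10].

**Lemma 4.1.** There are $\psi_1,\dots,\psi_I\in C_c^\infty((0,1)^d)$ such that, for $c\in\mathcal C_R$, $j\ge j_0$ and $Q\in\mathcal D_j$, the map $B_Qu=\big(\int h_c^Q\,u\,\psi_i\big)_{i\le I}$ satisfies

$$|B_Qu|\lesssim H_Q\|u\|_\infty,\qquad|B_QP|\gtrsim H_Q\|P\|_\infty\quad(P\in\Pi),\tag{11}$$

$$B_Qc^Q=v_Q:=2^{2j}\Big(\int h_c^Q\,\Delta\psi_i\Big)_{i\le I}.\tag{12}$$

*Proof.* By Lemma 2.3(ii), the functions $h_c^Q/H_Q$ lie in a compact set of continuous functions of supremum norm one. If $u$ is in this set and $\|P\|_\infty=1$, then $uP\not\equiv0$, so $\int uP\psi\ne0$ for some test function $\psi$. Compactness of the set of pairs $(u,P)$ gives a finite family and the lower bound. The upper bound is immediate, and (12) is the weak form of (1). ∎

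Let $P_Q$ be the polynomial on $Q$ whose pullback minimizes $|B_QP-v_Q|$ over $\Pi$. By Lemma 4.1,

$$\|c-P_Q\|_{L^\infty(Q)}\lesssim e_Q(c).\tag{13}$$

Put $D_Q=P_Q\mathbf 1_Q$ at level $j_0$. At higher levels put $D_Q=(P_Q-P_{Q'})\mathbf 1_Q$, where $Q'$ is the parent of $Q$.

Each entry of $B_Q|_\Pi$ and of $v_Q$ has the form $\int_{\mathcal X}h_c\chi$ with a known function $\chi$. Replacing it by $|\mathcal X|n^{-1}\sum_iy_i\chi(x_i)$ defines $\widehat P_Q$ and $\widehat D_Q$; ties are resolved by minimal norm. Set

$$\delta_n=\sqrt{\log n/n},\qquad2^{J(s+2+\nu)}\asymp\delta_n^{-1},\qquad\tau_j=C_0\,\delta_n2^{j(2+\nu)}.$$

Let the polynomials $\widetilde D_Q$ minimize the group $\ell^1$ functional

$$\sum_{j=j_0}^J\sum_{Q\in\mathcal D_j}\Big(\tfrac12\|\widetilde D_Q-\widehat D_Q\|_{L^2(Q)}^2+\tau_j\|\widetilde D_Q\|_{L^2(Q)}\Big).$$

Explicitly, $\widetilde D_Q=(1-\tau_j/\|\widehat D_Q\|_{L^2})_+\widehat D_Q$. The estimator $\hat c$ is $\sum\widetilde D_Q$, truncated at $\pm\sup_{c\in\mathcal C_R}\|c\|_\infty$.

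**Theorem 4.2.** If $C_0$ is large enough, then for large $n$,

$$\sup_{c\in\mathcal C_R}\mathbb E\|\hat c-c\|_{L^2(U)}\lesssim(\log n/n)^{\gamma(\nu_R)}.$$

Moreover, all $c,c'\in\mathcal C_R$ satisfy

$$\|c-c'\|_{L^2(U)}\lesssim\|h_c-h_{c'}\|_{L^2(\mathcal X)}^{2\gamma(\nu_R)}.\tag{14}$$

*Proof.* **Stochastic error.** We have $\delta_n2^{Jd/2}\lesssim1$, and there are $O(n)$ cubes. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all errors in $B_Q$ and $v_Q$ at level $j\le J$ are $\lesssim\delta_n2^{j(2+d/2)}$. Relative to $H_Q$, they are

$$\lesssim\delta_n2^{j(2+\nu+d/2)}\lesssim2^{-J(s-d/2)}\to0.$$

The least-squares solution is a smooth function of $(B_Q,v_Q)/H_Q$ near the compact set allowed by (11) and (12). Hence $\|\widehat P_Q-P_Q\|_{L^2(Q)}\lesssim\delta_n2^{j(2+\nu)}$. For large $C_0$ this gives $\|\widehat D_Q-D_Q\|_{L^2}\le\tau_j$, and therefore

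$$\|\widetilde D_Q-D_Q\|_{L^2}\le2\min\{\|D_Q\|_{L^2},\tau_j\}.$$

**Summation over scales.** Since $st=4-4t<4-2t$, we can fix $p\in(t,1]$ with $sp<4-2p$. By (13) and Lemma 2.2(ii), $\sum_{Q\in\mathcal D_j}\|D_Q\|_{L^2}^p\lesssim2^{-jsp}$. The squared error at level $j$ is thus

$$\lesssim\tau_j^{2-p}2^{-jsp}\asymp\delta_n^{2-p}\,2^{j[(2+\nu)(2-p)-sp]}.$$

This increases geometrically in $j$, and it is of order $2^{-2Js}$ at $j=J$. The details up to level $J$ sum to $\sum_{Q\in\mathcal D_J}P_Q\mathbf 1_Q$, which is within $C2^{-Js}$ of $c$ in $L^2(U)$.

The total error is therefore $\lesssim2^{-Js}\asymp(\log n/n)^{\gamma(\nu)}$. Truncation does not increase it, and the complementary event contributes $O(1/n)$.

**Stability.** Subtract the identities (12) for $c$ and $c'$, using $h_cc-h_{c'}c'=h_c(c-c')+(h_c-h_{c'})c'$. This gives

$$|B_Q(c-c')^Q|\lesssim2^{j(2+d/2)}\|h_c-h_{c'}\|_{L^2(Q)}.$$

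By (11),

$$\|c-c'\|_{L^\infty(Q)}\lesssim e_Q(c)+e_Q(c')+2^{j(2+\nu+d/2)}\|h_c-h_{c'}\|_{L^2(Q)}.$$

Summing squares yields $\|c-c'\|_{L^2(U)}\lesssim2^{-js}+2^{j(2+\nu)}\|h_c-h_{c'}\|_{L^2}$. Optimizing over $j\ge j_0$ proves (14). ∎

## 5 Lower Convergence Rates and Optimality

Call $R$ *regular* if $\nu_{R'}=\nu_R$ for some $R'<R$ with $\mathcal C_{R'}\ne\emptyset$. The function $R\mapsto\nu_R$ is finite, integer-valued and nondecreasing, so the other radii form a discrete set.

### 5.1 Lower Minimax Bounds

**Theorem 5.1.** If $R$ is regular, then

$$\inf_{\hat c}\sup_{c\in\mathcal C_R}\mathbb E\|\hat c-c\|_{L^2(U)}\gtrsim n^{-\gamma(\nu_R)},$$

and the exponent in (14) cannot be increased. Furthermore, if $\|c-c'\|_{H^{-a}}\lesssim\|h_c-h_{c'}\|_{L^2}$ holds on $\mathcal C_R$ for some $a\ge0$, then $a\ge2+\nu_R$.

*Proof.* Take $R'<R$, $c\in\mathcal C_{R'}$ and $x_0\in U$ with $\operatorname{ord}_{x_0}h_c=\nu:=\nu_R$. Let $Q\in\mathcal D_j$ contain $x_0$ and put $\ell=2^{-j}$. Then $|h_c|\lesssim\ell^\nu$ on $Q$.

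Fix a subspace of $C_c^\infty((0,1)^d)$ of dimension $M(d+1)+1$. By counting dimensions, there is $\psi$ as in Lemma 2.2(iii) such that every component of $\psi h_c$ is orthogonal to the affine functions. Put $c'=c+\alpha\ell^s\psi$.

The definition of the quasi-norm gives

$$\|f+f'\|_{k_t}^t\le(1-\vartheta)^{-t}\|f\|_{k_t}^t+\vartheta^{-t}\|f'\|_{k_t}^t\qquad(0<\vartheta<1).$$

Also $\|c'-c\|_\infty\lesssim\alpha\ell^{s-d/2}$. Thus $c'\in\mathcal C_R$ for a small $\alpha>0$ independent of $j$.

We have $h_{c'}-h_c=-\alpha\ell^sG_{c'}(\psi h_c)$. For $\|u\|_{L^2}\le1$, the function $G_{c'}u$ is bounded in $H^2$, so it is within $C\ell^2$ of an affine function in $L^2(Q)$. Duality and the choice of $\psi$ give

$$\|h_{c'}-h_c\|_{L^2(\mathcal X)}\lesssim\ell^{s+2+\nu},\qquad\|c'-c\|_{L^2(U)}=\alpha\ell^s.$$

This shows that (14) is sharp. Testing $c'-c$ against $\psi$ gives $\|c'-c\|_{H^{-a}}\gtrsim\ell^{s+a}$, which proves the last assertion.

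The Kullback–Leibler divergence between the two sample laws is $n\|h_{c'}-h_c\|_{L^2}^2/(2|\mathcal X|)$. It stays bounded when $\ell\asymp n^{-1/(2s+4+2\nu)}$. The two-point bound [21, Theorem 2.2] then gives a risk $\gtrsim\ell^s$. ∎

### 5.2 Optimality of Convergence Rates

**Corollary 5.2 (Classification of the minimax rate).** For every regular $R$ and large $n$,

$$n^{-\gamma(\nu_R)}\lesssim\inf_{\hat c}\sup_{c\in\mathcal C_R}\mathbb E\|\hat c-c\|_{L^2(U)}\lesssim\Big(\frac{\log n}n\Big)^{\gamma(\nu_R)},$$

and $2\gamma(\nu_R)$ is the best Hölder exponent. The exponent behaves as follows.

(i) For the absorbing classes with $\operatorname{ind}(g)<\infty$, every sufficiently large $R$ is regular and
$$\gamma(\nu_R)=\frac{1-t}{2-t+t\operatorname{ind}(g)/2}.$$

(ii) For the absorbing classes with $\operatorname{ind}(g)=\infty$, the exponent is positive for each $R$ and tends to $0$ as $R\to\infty$.

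(iii) For the indefinite classes, the conclusion of (ii) holds for every $g$.

*Proof.* Combine Theorems 4.2 and 5.1. By Theorem 3.1 and Lemma 2.2(i), $\nu_R$ increases to $\operatorname{ind}(g)$ for the absorbing classes and to $\infty$ for the indefinite ones. ∎

## 6 Examples

This section concerns the absorbing classes.

### 6.1 One Experiment in the Plane

For a scalar $v\in C(\partial\mathcal X)$, let $Z(v)$ be its number of sign changes. This is the supremum of the even integers $2\nu$ such that $v$ has alternating strict signs at $2\nu$ points in cyclic order.

**Proposition 6.1.** If $d=2$, then $\operatorname{ind}(g)\le\frac12\min_{v\in V\setminus\{0\}}Z(v)$, with equality when $M=1$.

*Proof.* Suppose that Proposition 3.3(c) holds and $v\in V\setminus\{0\}$. The vector $(v(\zeta_e))_e$ is nonzero and lies in $\ker\mathbf W$. By Carathéodory's theorem, there is a nonzero kernel vector supported on at most $m+1$ indices and having the same signs as $v$ there. Any $m$ columns are independent, so its support has exactly $m+1=2\nu$ elements. By Cramer's rule its signs alternate.

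Conversely, let a scalar $g$ alternate at $\zeta_1,\dots,\zeta_{2\nu}$. Let row $e$ of $\mathbf W$ have the entries $|g(\zeta_{e+1})|$ and $|g(\zeta_e)|$ in columns $e$ and $e+1$, and zeros elsewhere. Its maximal minors are positive and $\mathbf W\mathbf G=0$. ∎

A single datum with $Z<\infty$ sign changes therefore gives, on all large balls and up to a logarithm, the minimax rate

$$n^{-s/(2s+4+Z)}.$$

The sizes and positions of the oscillations play no role in the exponent.

### 6.2 Harmonic Patterns

On the disc, let $V$ be spanned by finitely many functions $\cos l\theta$ and $\sin l\theta$, and let $l_0$ be the lowest frequency present. The trigonometric system of degree less than $l_0$ annihilates $g$. Together with Proposition 6.1, this gives $\operatorname{ind}(g)=l_0$.

On a ball in $\mathbb R^3$, every finite family of nonconstant spherical harmonics has infinite index, since all its combinations have mean zero.

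For instance, take $t=1/2$ and $g(x)=x$. The exponent on large balls is $2/7$ in the plane, and it tends to $0$ in three dimensions. Adding the constant datum makes it $1/3$ in both cases.

## 7 Discussion

**Role of positivity.** In every dimension, $\operatorname{ind}(g)=0$ exactly when $V$ contains a nonzero nonnegative function. In the plane, one direction follows from Proposition 6.1. If there is no such function, the convex cone $\{\int Wg:\ W>0\}$ is dense in $\mathbb R^M$, so it contains $0$ and the index is at least one. Thus no finite family whose nontrivial combinations all change sign can replace one nonnegative experiment.

**Relation to finite smoothing.** When $\operatorname{ind}(g)\ge1$, property (3) fails on all large absorbing classes. When the index is infinite, no fixed degree of smoothing is valid on all of them. Under its hypotheses, [1] states the $\ell^1$ exponent $(1-t)/(2-t+d/4)$ for this equation. The $\ell^1$ error dominates the $L^2$ error, so Theorem 5.1 rules out that exponent for every estimator once $t\nu_R>d/2$ at a regular radius.

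**What remains open.** A logarithmic factor separates the statistical bounds, although the Hölder bound is exact. The estimator depends on the class, and we do not claim that the Tikhonov estimator of [1] attains the same rate. The constructions give no explicit growth law for $\nu_R$. We have not treated interior sources, multiply connected planar domains, or classes of strictly negative coefficients such as those in [4].

## 8 Conclusion

The best rate exponent that a finite family of experiments guarantees for a sparse reaction coefficient can be read from the boundary data. For absorbing media it is determined by total positivity in the plane, and by positivity alone in higher dimensions. Without a sign constraint on the coefficient, no finite family of experiments guarantees a positive exponent independent of the a priori bound.

## Appendix A. Uniform Growth of Solutions

*Proof of Lemma 2.3.* We use a three-scale version of the frequency method; compare [13, 14, 18]. Let $u\not\equiv0$ be a scalar or vector solution, and let $\Phi(r)$ be the mean of $|u|^2$ over $B(x,r)\Subset\mathcal X$. Fix an integer $\nu\ge0$ and put $k=4^\nu$.

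If $u$ is harmonic, then $\Phi(r)=\sum_i\alpha_ir^{2i}$ with $\alpha_i\ge0$, and so

$$\Phi(r)-5k\Phi(r/2)+4k^2\Phi(r/4)=\sum_i\alpha_i(r/4)^{2i}(4^i-k)(4^i-4k)\ge0.$$

In general, $u$ differs from its harmonic replacement on $B(x,r)$ by at most $Cr^2\|c\|_\infty\|u\|$ in $L^2(B(x,r))$. For $r\le1$, the left side is thus at least $-C_1r^2\Phi(r)$, where $C_1$ depends only on $d$, $\nu$ and a bound for $c$. With $q(r)=\Phi(r)/(k\Phi(r/2))$, this becomes

$$\frac4{q(r/2)}\ge5-(1+C_1r^2)\,q(r).$$

If $C_1r^2\le1/2$ and $q(r)\le1+\xi$ with $0\le\xi\le1$, it follows that $q(r/2)\le1+\xi/2+C_1r^2$.

Suppose that $q(r)<2$ at one such radius. Iterating gives $q(2^{-i}r)\le1+\xi_i$, with $\xi_i\le1$ and $\sum\xi_i\le4$. Comparing other radii with dyadic ones, we obtain

$$\Phi(\rho)\gtrsim(\rho/r)^{2\nu}\Phi(r),\qquad\Phi(\rho)\lesssim\Phi(\rho/2)\qquad(0<\rho\le r).\tag{15}$$

If $\operatorname{ord}_xu=\nu$, then $q(r)\to1$ by (UC), so such a radius exists. The strict inequality $q(r)<2$ persists for nearby centres and nearby solutions with uniformly bounded coefficients. These satisfy (15) as well, and so have order at most $\nu$. This proves (i).

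Finitely many such neighbourhoods cover the compact set $\mathcal C_R\times U$. Hence $\nu_R<\infty$, and uniformly for small $\rho$ we have $\Phi(\rho)\gtrsim\rho^{2\nu_R}$ and $\Phi(\rho)\lesssim\Phi(\rho/2)$. For a cube $Q$ with centre $x$ and small side $\ell$, interior estimates give

$$\|h_c^Q\|_{C^1}^2\lesssim\Phi(\sqrt d\,\ell)\lesssim\Phi(\ell/2)\le H_Q^2.$$

Both bounds in (ii) follow. ∎

## Appendix B. Wavelet Estimates

*Proof of Lemma 2.2.* Let $f_j$ be the coefficients at level $j$. If $\|f\|_{k_t}\le R$, the definition gives

$$\#\{\lambda:\ |\lambda|=j,\ |f_\lambda|>\tau\}\le(R2^{-js}/\tau)^t.$$

Therefore $\|f_j\|_{\ell^p}\lesssim2^{-js}$ for $p>t$. In the other direction, Markov's inequality gives

$$\|f\|_{k_t}^t\le\sum_j2^{jst}\|f_j\|_{\ell^t}^t.\tag{16}$$

(i) Since $s>d/2$, the wavelet series converge uniformly, and uniformly over the ball. Each level is finite, and the ball is closed under coefficientwise limits by Fatou's lemma. The remaining constraints are closed in the supremum norm, which proves compactness. A smooth function, extended smoothly to $\mathbb R^d$, has $O(2^{jd})$ coefficients of size $O(2^{-j(m_0+d/2)})$ at level $j$; see [6]. So the sum in (16) is finite.

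(ii) By Taylor's formula,

$$e_Q(c)\lesssim\sum_{\lambda:\ \operatorname{supp}\phi_\lambda\cap Q\ne\emptyset}|f_\lambda|\,2^{|\lambda|d/2}\min\{1,2^{(|\lambda|-j)m_0}\}.$$

A wavelet of level $i$ meets $O(1+2^{(j-i)d})$ cubes of $\mathcal D_j$. Since $p\le1$,

$$\sum_Qe_Q(c)^p\lesssim\sum_{i\le j}2^{-i(s-d/2)p}\,2^{(j-i)(d-m_0p)}+\sum_{i>j}2^{-i(s-d/2)p}\lesssim2^{-j(s-d/2)p}.$$

The last step uses $m_0>s+d/t$.

(iii) At each level $i\le j$, the function $\psi$ has $O(1)$ nonzero coefficients, each at most $1$ in modulus. At level $i>j$ it has $O(2^{(i-j)d})$, each of size $O(2^{-(i-j)(m_0+d/2)})$. Insert these bounds in (16). ∎
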